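# BAND GRAPH COLORING BY COUNTING EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In their study of sparse Jacobian matrices, Coleman and Moré proved that sequential coloring with the smallest-last or the incidence degree ordering is optimal for band graphs. We give a simpler proof, valid for every rule of breaking ties. Their description of the incidence degree ordering and of its colors is replaced by a count of edges. A separate short induction shows that this ordering uses at most β+1 colors on any graph of bandwidth β. That bound was conjectured by Coleman and Moré, and also follows from a theorem of Lucena.

## 1. Introduction

When a sparse Jacobian matrix is estimated by differences, columns with no common nonzero row can share a function evaluation. This idea is due to Curtis, Powell, and Reid [1974]. Coleman and Moré [1981] treated the grouping of columns as a graph coloring problem. Their main result on coloring algorithms (Theorems 5.3 and 5.4 of their paper) is that the smallest-last (SL) and incidence degree (ID) orderings both give optimal colorings of band graphs. Here we ask how much must be known about these orderings in order to prove this.

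The SL ordering presents no difficulty. For the ID ordering, the simplest earlier argument that we know is the original one. It is brief, but it rests on three assertions whose verification is left to the reader:

1. The algorithm begins by coloring a maximal clique.
2. From then on, the colored vertices form an interval.
3. Along this interval the colors repeat periodically.

There are also two routes through general theory, where the ID ordering is called maximum cardinality search. Tarjan and Yannakakis [1984] proved that in such an ordering of a chordal graph the earlier neighbors of each vertex form a clique; see Blair and Peyton [1993] for the connection with clique trees. Lucena [2003] proved that in any graph the number of earlier neighbors is at most the treewidth. Either theorem implies optimality for band graphs, but only by containing the difficulty.

All three arguments establish a restriction on the vertex that the algorithm chooses. The ID rule, however, maximizes the number of earlier neighbors, so it is easier to bound this number from *below*: one good candidate suffices, whether or not it is chosen. Our observation is that on a band graph the obvious lower bounds already add up to the number of edges. They are therefore equalities, and optimality follows. We prove a weak form of the first assertion above and need neither of the other two.

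Section 2 recalls the passage from matrices to graphs, and Section 3 defines the algorithms. The new proof is in Section 4. In Section 5 we treat arbitrary graphs of a given bandwidth by an independent argument. No result from the literature is assumed in any proof.

## 2. Jacobian Matrices and Colorings

Graphs are finite, simple, and nonempty. A *coloring* assigns positive integers to the vertices so that adjacent vertices receive different values, and χ(G) is the fewest colors that suffice. A coloring with χ(G) colors is *optimal*. A *clique* is a set of pairwise adjacent vertices.

For a matrix A, let G(A) be the graph on the columns of A in which two columns are adjacent when some row has a nonzero in both. If z is the 0-1 indicator vector of a color class of G(A), then every nonzero in the columns of that class appears as a component of Az. Given the sparsity pattern, a coloring with p colors thus recovers A from p products.

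Coleman and Moré [1981, Theorem 3.3] showed that coloring G(A) is as hard as coloring a general graph, even for square A. They attach triangles to a graph until its clique incidence matrix is square. We shall not use this result, but it may be noted that padding with zeros is enough.

**Theorem 2.1.** *Let G have n vertices, and suppose that every edge lies in one of m given cliques. Then χ(G(A)) = χ(G) for some square matrix A of order max(n, 2m−n).*

**Proof:** The stated order is at least n. It is also at least m, the average of n and 2m−n. Put $a_{ij}=1$ if the i-th clique contains the j-th vertex, and let all other entries be zero. Then G(A) consists of a copy of G and possibly some isolated vertices. ∎

## 3. Sequential Coloring Algorithms

The algorithms of interest differ only in the order in which they take the vertices.

**Algorithm.** Given an ordering $v_1,\dots,v_n$ of a graph G = (V,E), the *sequential algorithm* gives each vertex in turn the least color not used on its earlier neighbors.

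Let $d_k$ be the number of neighbors of $v_k$ among $v_1,\dots,v_{k-1}$. The color of $v_k$ is at most $d_k+1$, so

$$\text{number of colors used}\;\le\;1+\max_k d_k. \tag{3.1}$$

Counting each edge at its later endpoint gives, for every ordering,

$$d_1+\dots+d_n=|E|. \tag{3.2}$$

**Definition.** The ordering is an *SL ordering* if each $v_k$ has minimum degree in the subgraph induced by $v_1,\dots,v_k$. It is an *ID ordering* if, for each k, no vertex outside $\{v_1,\dots,v_{k-1}\}$ has more neighbors in this set than $v_k$ has.

The SL ordering is due to Matula, Marble, and Isaacson [1972]. Coleman and Moré adapted the ID ordering from a method of Brélaz [1979]. Both definitions allow ties to be broken arbitrarily.

## 4. Band Graphs

The *bandwidth* β = β(G) is the least nonnegative integer such that the vertices can be numbered 1,…,n with adjacent vertices differing by at most β. Thus β ≤ n−1. We fix such a numbering and identify each vertex with its number.

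**Definition.** G is a *band graph* if the numbering can be chosen so that distinct vertices i and j are adjacent exactly when |i−j| ≤ β. For band graphs we always use such a numbering.

Consider, for example, a tridiagonal matrix A of order 7 with no zeros in the band. Then G(A) is a band graph with β = 2. The ID ordering 4, 6, 5, 3, 7, 2, 1 gives

$$(d_1,\dots,d_7)=(0,1,2,2,2,2,2),$$

and the ordering 1, 2, …, 7 gives the same sequence. We shall see that this agreement is forced by (3.2).

First we dispose of the SL ordering. The argument is that of Coleman and Moré.

**Theorem 4.1.** *On any graph G, sequential coloring in an SL ordering uses at most β(G)+1 colors.*

**Proof:** The lowest-numbered of $v_1,\dots,v_k$ has at most β neighbors among these vertices, and $v_k$ has no more. Hence $d_k\le\beta$, and (3.1) applies. ∎

We come now to the main result.

**Theorem 4.2.** *On a band graph, sequential coloring in any SL or ID ordering is optimal and uses β+1 colors.*

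**Proof:** Call a set of β+1 consecutive vertices a *window*. Every window is a clique, and every clique lies in a window. In particular β+1 colors are necessary, so Theorem 4.1 settles the SL case.

Take an ID ordering and put $m_k=\min(k-1,\beta)$. In the ordering 1,…,n, vertex k has $m_k$ earlier neighbors, so (3.2) gives $\sum d_k=\sum m_k$. It is therefore enough to prove

$$d_k\ge m_k\qquad(1\le k\le n), \tag{4.1}$$

for then $d_k=m_k\le\beta$ for all k, and (3.1) applies.

Assume (4.1) for all indices below k, and let $S=\{v_1,\dots,v_{k-1}\}$. Since $d_j\ge j-1$ for $j\le m_k$, the first $m_k$ vertices of the ordering form a clique, and so lie in a window. Slide this window toward $v_k$, one place at a time, until it contains a vertex $u\notin S$. If no move was needed, it still contains those $m_k$ vertices. Otherwise its β vertices other than u all lie in S. In either case u has at least $m_k$ neighbors in S, and the ID rule gives $d_k\ge m_k$. ∎

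Note that the proof never determines which vertex is chosen or which color it receives.

## 5. Graphs of Given Bandwidth

Coleman and Moré conjectured that the bound of Theorem 4.1 holds for ID orderings of all graphs. Since treewidth never exceeds bandwidth, this follows from the theorem of Lucena [2003] quoted in the introduction; see also Bodlaender and Koster [2007].

The count of Section 4 is not available in this generality. A cycle of length four has bandwidth 2, but each of its ID orderings has $d_3=1$, so (4.1) fails. There is nevertheless a short direct proof. It follows the smaller of two neighbor counts, one on each side of a set of vertices, a device that we adapt from Lucena's treatment of separators.

Fix an ID ordering of an arbitrary graph, numbered as in Section 4. Put $U_k=\{v_k,\dots,v_n\}$, and for $u\in U_k$ let $\ell_k(u)$ be the number of neighbors of u among $v_1,\dots,v_{k-1}$. Thus $v_k$ maximizes $\ell_k$ on $U_k$. Call a nonempty set K of vertices *narrow* if max K − min K ≤ β.

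**Lemma 5.1.** *Let $K\subseteq U_k$ be narrow, and let $x,y\in U_k$ satisfy $x\le\min K$ and $\max K\le y$. Then*

$$|K|+\min\{\ell_k(x),\ell_k(y)\}\le\beta+1 .$$

**Proof:** For k = 1 the assertion is just |K| ≤ β+1. Assume it for some k < n, and let K, x, y satisfy the hypotheses for k+1. Put

$$w=v_k,\qquad t=\min\{\ell_{k+1}(x),\ell_{k+1}(y)\},$$

and note that $w\notin K$.

Suppose that $K\cup\{w\}$ is narrow. The function $\ell_k$ is at least t−1 at x and y, and hence also at w. The induction hypothesis for $K\cup\{w\}$, min(x,w), max(y,w) gives (|K|+1)+(t−1) ≤ β+1, as required.

Otherwise w < max K − β or w > min K + β, and by symmetry we may assume the former. Then w < min K and w < y − β. In particular w is not adjacent to y, so

$$\ell_k(w)\ge\ell_k(y)=\ell_{k+1}(y)\ge t .$$

The induction hypothesis for K, w, y gives |K|+t ≤ β+1. ∎

**Theorem 5.2.** *On any graph G, sequential coloring in an ID ordering uses at most β(G)+1 colors.*

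**Proof:** Lemma 5.1 with $K=\{v_k\}$ and $x=y=v_k$ gives $d_k\le\beta$. Now use (3.1). ∎

## 6. Concluding Remarks

The statements proved here are known or follow from known theorems, and the SL argument is unchanged. What we offer are the two proofs for the ID ordering, which we have not seen elsewhere.

The sum $\sum_k\min(k-1,\beta)$ is itself familiar. Lick and White [1970] showed that it is the largest possible number of edges in a graph on n vertices in which every subgraph has a vertex of degree at most β. Its role here also explains why two opposite rules succeed on band graphs. The SL rule takes a minimum, and one candidate shows that $d_k\le\min(k-1,\beta)$. The ID rule takes a maximum, and one candidate shows the reverse inequality. Since the sum of the $d_k$ does not depend on the ordering, both rules produce the same sequence $d_1,\dots,d_n$.

## References

Blair, J. R. S., and Peyton, B. W. [1993]. An introduction to chordal graphs and clique trees, in *Graph Theory and Sparse Matrix Computation*, 1-29, Springer.

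Bodlaender, H. L., and Koster, A. M. C. A. [2007]. On the maximum cardinality search lower bound for treewidth, *Discrete Appl. Math.* 155, 1348-1372.

Brélaz, D. [1979]. New methods to color the vertices of a graph, *Comm. ACM* 22, 251-256.

Coleman, T. F., and Moré, J. J. [1981]. Estimation of sparse Jacobian matrices and graph coloring problems, Report ANL-81-39, Argonne National Laboratory.

Curtis, A. R., Powell, M. J. D., and Reid, J. K. [1974]. On the estimation of sparse Jacobian matrices, *J. Inst. Math. Appl.* 13, 117-119.

Lick, D. R., and White, A. T. [1970]. k-degenerate graphs, *Canad. J. Math.* 22, 1082-1096.

Lucena, B. [2003]. A new lower bound for tree-width using maximum cardinality search, *SIAM J. Discrete Math.* 16, 345-353.

Matula, D. W., Marble, G., and Isaacson, J. D. [1972]. Graph coloring algorithms, in *Graph Theory and Computing*, R. C. Read, ed., Academic Press.

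Tarjan, R. E., and Yannakakis, M. [1984]. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs, *SIAM J. Comput.* 13, 566-579.
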